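# ReCore: Relative-Error Federated Learning with Refreshed Coresets

Claude

*Autonomous unpublished manuscript*

## Abstract

Slow clients in federated learning can save work by training on *coresets*, weighted subsets of their data that are rebuilt in every round. The usual guarantees ask a coreset to imitate the full data at every model. At relative accuracy, small coresets cannot do this even for logistic regression. We show that refreshing makes it unnecessary. In our method, ReCore, a client holding $m^i$ of the $m$ samples uses coresets of size $(m^i)^{1/r}$ times a polynomial in the model complexity, $\log m$ and $1/\epsilon$.

For arbitrary nonnegative continuous convex losses on a convex body in $\mathbb R^d$, ReCore finds one model with at most $1+\epsilon$ times the optimal training loss in $O(d(r+\log(d/\epsilon)))$ rounds. No smoothness, conditioning or diameter parameter appears. For any finite model class, with cross-entropy or a unimodal scalar loss, an ensemble reaches the same factor in $O(r)$ rounds, and $\Omega(r)$ rounds are necessary in the worst case. Both algorithms succeed with constant probability and assume exact computations on the coresets, whose cost we do not count. For finite classes and an arbitrary optimizer, $O(r/\epsilon)$ rounds give, with high probability, an ensemble whose full-data loss is at most $1+\epsilon$ times the mean coreset loss that the optimizer reached.

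## 1 Introduction

In federated learning (FL), the pace of training is set by clients whose datasets are large relative to their hardware. FedCore, by Guo et al. [1], relieves these stragglers with coresets. In each round, such a client scans its data once, selects a small weighted subset, and spends its remaining time on that subset.

**Motivations.** The analysis of FedCore assumes smooth, strongly convex losses, and coresets whose gradients are within a fixed error of the full gradient at *every* parameter. That error remains in the final bound. The assumption also gives refreshing no role, since a coreset that is accurate everywhere never needs replacing.

Asking instead for a small relative error in the loss at every parameter does not work. Logistic regression, the convex model in FedCore's experiments, then requires coresets of nearly linear size [5]. This leaves two **questions**:

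- **(Q1)** Can locally refreshed coresets reach a nearly optimal loss when no small coreset is accurate everywhere?
- **(Q2)** How many refreshes does this take?

**Methods and Results.** An unbiased coreset can badly underestimate the loss of the model trained on it, but only because of a few samples. ReCore marks those samples and raises their sampling rates. A sample marked $r$ times belongs to every later coreset, so each sample is unaccounted for in at most $r$ rounds. We merge the round-end models by a rule that discards the $r$ worst models *for every sample simultaneously*, without using its label (**Q1**). Two refinements then reduce the number of rounds (**Q2**). Our **contributions** are as follows.

1. For convex losses, and for finite classes with cross-entropy or unimodal loss, we bound the full-data loss of the merged predictor by $1+\epsilon$ times the mean coreset loss, whichever optimizer is used (Theorem 5.1).
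2. Given exact computations on the coresets, we minimize any sum of nonnegative continuous convex losses over a convex body to a factor $1+\epsilon$. With coresets of size $O(d^3\log^2m)$, this takes $O(d\log(dm/\epsilon))$ rounds (Theorem 5.2).
3. For the finite classes above, given exact minimization on the coresets, an ensemble needs only $O(r)$ rounds. This count is independent of both the accuracy and the model size (Theorem 5.3), and its order is optimal (Proposition 5.4).

Section 2 reviews earlier work and Section 3 sets up the problem. Sections 4 and 5 give the algorithm and its guarantees, and Section 6 concludes. All proofs are in Appendix A.

## 2 Related Works

**Coresets for Loss Minimization.** Existing approaches include: 1) *Gradient Matching* [1, 2, 3], whose bounds contain the matching error; 2) *Sequential Coresets* [4], which use smoothness to remain accurate near the current iterate; and 3) *Sensitivity Sampling* [9], which approximates the loss at all parameters. For logistic regression, the last approach needs regularization [8] or a bound on a data-dependent complexity measure that can be arbitrarily large [5, 6, 7]. Our bounds involve neither.

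**Iterative Reweighting.** Clarkson's algorithm [10] repeatedly solves a sampled linear program and increases the weights of violated constraints. Assadi, Karpov and Zhang [11] turn it into an $O(dr)$-round method with samples of size $m^{1/r}\mathrm{poly}(d,\log m)$. This is the closest algorithmic work, and our multiplier $m^{1/r}$ comes from it. It treats LP-type problems, where a few constraints determine the optimum. The optimum of a sum generally depends on every term. To our knowledge, no comparable relative-error result was known for general convex sums.

**Distributed Boosting and Aggregation.** Boosting learns noiseless binary labels with little communication [12, 13]. Kane, Livni, Moran and Yehudayoff [14] combine it with a Helly-type property to output a member of the class, and prove round lower bounds for deterministic protocols. For noisy labels, they note that [15] gives any approximation factor above 4 with logarithmic communication, and leave the general trade-off open. We obtain every factor above 1 with polylogarithmic communication, using randomization.

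We also borrow three ideas: quantile aggregation of real-valued predictors [16], aggregation of parameters by Radon-type points [17], and a winner-take-all objective for training committees [18].

## 3 Preliminaries

### 3.1 Federated Learning Setup

Client $i\in\{1,\dots,n\}$ holds a nonempty set $V^i$ of $m^i$ samples. Let $V$ be the disjoint union of these sets, and let $m=|V|\ge2$. Sample $j$ has a finite loss $\mathcal L_j(w)\ge0$ at each model $w\in\mathcal W$. Write

$$\mathcal L(w)=\sum_{j\in V}\mathcal L_j(w),\qquad \mathcal L_*=\mathcal L(w_*)=\min_{w\in\mathcal W}\mathcal L(w).$$

This is $m$ times the objective of [1]. We consider three settings, each with a constant $\nu$.

- **Convex** ($\nu=d+1$). The set $\mathcal W\subset\mathbb R^d$ is compact and convex with nonempty interior. Each $\mathcal L_j$ is continuous and convex.
- **Softmax** ($\nu=3$). A model maps an input $x$ to a positive probability vector $w(x)$ on finitely many labels, and $\mathcal L_j(w)=-\ln w(x_j)_{y_j}$.
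- **Scalar** ($\nu=2$). A model has real outputs and $\mathcal L_j(w)=\phi_j(w(x_j))$. Each $\phi_j\ge0$ is unimodal, meaning that $\phi_j(z)\le\max\{\phi_j(z'),\phi_j(z'')\}$ whenever $z'\le z\le z''$.

In the last two settings, the dependence on the parameters is arbitrary. We assume that $\mathcal W$ produces at most $e^D$ distinct lists of predictions on the training inputs, for a known $D\ge\ln m$. A network stored in $P$ bits has $D=O(P+\log m)$. A binary class of VC dimension $v\ge1$ has $D=O(v\log m)$.

### 3.2 Refreshed Distributed Coresets

A *round* has three steps. Each client selects a weighted coreset from its own data. One or more models are computed from the coresets selected so far. Each client then *scans* its full data at those models and may report totals.

We count rounds and coreset sizes. We do not count the cost of computing on the coresets, which can be done at a server or through further communication between clients. Throughout, $\epsilon\in(0,1]$, $\delta\in(0,1)$, and $r$ is an integer with $1\le r\le\lceil\log_2m\rceil$.

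## 4 ReCore Algorithm

### 4.1 ReCore Algorithm Overview

> **Algorithm 1: ReCore**
>
> **Input:** number of levels $r$, marking budget $k$, number of rounds $T$. Set $a_j=0$ for all $j$.
>
> For $t=1,\dots,T$:
>
> 1. **Sample.** Client $i$ puts each $j\in V^i$ into $S_t$ independently with probability $\pi_j=(m^i)^{a_j/r-1}$. The coreset loss is $\widehat{\mathcal L}_t=\sum_{j\in S_t}\mathcal L_j/\pi_j$.
> 2. **Train.** An optimizer returns $w_t^\circ\in\mathcal W$. In the Convex setting, round it to $w_t$ as in Section 4.3. Otherwise put $w_t=w_t^\circ$.
> 3. **Scan and mark.** Client $i$ sets $O=\{j\in V^i:a_j<r\}$. It finds the least $\theta\ge0$ for which the set $\{j\in O:\mathcal L_j(w_t)>\theta\pi_j\}$ has total $\pi$-mass at most $k$. It *marks* these samples and increases their counters $a_j$ by one.
>
> **Output:** the aggregate $w_{\rm out}$ of Section 4.2.

Let $M_t$ be the set of samples marked in round $t$. Given the past, $\widehat{\mathcal L}_t(w)$ is unbiased for $\mathcal L(w)$ at each fixed $w$.

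### 4.2 Trimmed Aggregation

For nonnegative numbers $z_1,\dots,z_T$, let $\operatorname{tr}_t z_t$ be the sum of the $T-r$ smallest. Assume $T>\nu r$.

**Convex.** For each $A\subset\{1,\dots,T\}$ of size $r$, let

$$Z_A=\Big\{\sum_{t\notin A}\lambda_tw_t:\ \sum_{t\notin A}\lambda_t=1,\ \ 0\le\lambda_t\le\frac1{T-(d+1)r}\Big\}.$$

Output any point of $\bigcap_AZ_A$. Lemma A.2 shows that one exists.

**Softmax.** At input $x$, output the probability vector proportional to

$$G(y)=\exp\Big(-\frac{\operatorname{tr}_t\,(-\ln w_t(x)_y)}{T-3r}\Big).$$

**Scalar.** Let $h^{(s)}(x)$ be the $s$-th smallest of $w_1(x),\dots,w_T(x)$. Output the $h^{(s)}$ of least total loss among $r<s\le T-r$. Choosing $s$ takes one further exchange of totals.

### 4.3 Rounding Convex Models

General convex losses have no modulus of continuity from which to build a net of $\mathcal W$. We discretize the loss values instead. Put $N=\lceil8m^2/\epsilon\rceil$ and $v=\widehat{\mathcal L}_t(w_t^\circ)$. For $j\in S_t$, set

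$$u_j=\max\{1,\lceil N\mathcal L_j(w_t^\circ)/v\rceil\}\in\{1,\dots,N\},$$

with $u_j=1$ if $v=0$. Let $w_t$ be the minimum-norm minimizer of $\max_{j\in S_t}\mathcal L_j(w)/u_j$ over $\mathcal W$. An empty maximum is zero.

### 4.4 Discussion of Design Choices

Selection is local and uses only loss values, so a scan in Algorithm 1 is one forward pass. A straggler's budget determines $r$: a larger $r$ lowers the factor $(m^i)^{1/r}$ and costs more rounds. At $r=\lceil\log_2m\rceil$, that factor is at most 2.

The convex aggregate is found by a linear program with $\binom Tr$ blocks, which has polynomial size for fixed $r$. The other two aggregates are ensembles. They are defined on new inputs, but need not belong to $\mathcal W$.

## 5 Convergence Analysis

The first result transfers any loss achieved on the coresets to the full data.

**Theorem 5.1.** *Consider any of the three settings, with $D=(2d+4)\ln(mN+1)$ in the Convex setting. Run Algorithm 1 with an arbitrary optimizer and*

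$$T=\lceil4\nu r/\epsilon\rceil,\qquad k=128\epsilon^{-2}\big(D+\ln(3nT/\delta)\big).$$

*On an event $\mathcal E$ of probability at least $1-\delta$, every coreset of client $i$ has at most $2Tk(m^i)^{1/r}$ samples, and*

$$\mathcal L(w_{\rm out})\le(1+\epsilon)\cdot\frac1T\sum_{t=1}^T\widehat{\mathcal L}_t(w_t^\circ).\tag{1}$$

*If each $w_t^\circ$ minimizes $\widehat{\mathcal L}_t$, then $\mathbb E[\mathcal L(w_{\rm out})\mid\mathcal E]\le\frac{1+\epsilon}{1-\delta}\mathcal L_*$.*

For convex models, the dependence on accuracy can be made logarithmic in the rounds and removed from the coreset size.

**Theorem 5.2.** *In the Convex setting, suppose that convex programs and centroids defined by the coresets are computed exactly. With probability at least $3/4$, a variant of ReCore returns $w\in\mathcal W$ with $\mathcal L(w)\le(1+\epsilon)\mathcal L_*$, using*

$$O\big(d\,(r+\log(d/\epsilon))\big)\ \text{rounds and coresets of size}\ O\big(d^3r\,(m^i)^{1/r}\log m\big).$$

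*Each scan evaluates the losses at no more than $d+1$ points, or the losses and subgradients at one point.*

The constants are absolute, so $\mathcal W$ may be arbitrarily large and $\mathcal L_*$ arbitrarily small. In particular, the theorem covers unregularized logistic regression on every dataset. The usual cutting-plane bound contains the logarithm of the ratio between the range of $\mathcal L$ and the target error. No function of $d$, $m$ and $\epsilon$ bounds that ratio.

For ensembles, the accuracy can be removed from the round count altogether.

**Theorem 5.3.** *In the Softmax or Scalar setting, suppose that the coreset objectives in the proof are minimized exactly over $\mathcal W$. With probability at least $3/4$, a variant of ReCore returns an ensemble $h$ with $\mathcal L(h)\le(1+\epsilon)\mathcal L_*$, using*

$$O(r)\ \text{rounds and coresets of size}\ O\big(Dr^2\epsilon^{-3}\log(2/\epsilon)\,(m^i)^{1/r}\big).$$

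*Each scan evaluates $O(r/\epsilon)$ models.*

For a $\{0,1\}$-valued class with $\phi_j(z)=|z-y_j|$, this ensemble is again $\{0,1\}$-valued. Take $r=\lceil\log_2m\rceil$, and let the class have VC dimension $v$. Then a randomized protocol sending $nv\cdot\mathrm{poly}(\log m,1/\epsilon)$ examples finds a classifier with at most $1+\epsilon$ times the optimal number of mistakes.

The next statement is a randomized counterpart, for a finite class, of the round lower bound in [14]. It follows by standard round elimination [21].

**Proposition 5.4.** *For every $R\ge1$ and infinitely many $m$, there is a binary class of at most $m^2$ models with the following property. Suppose two clients hold $m$ samples in total, and each sends $B\ge1$ bits in each of $R$ rounds. Suppose that, whenever $\mathcal L_*=0$, the server outputs a predictor of zero loss with probability at least $3/4$. The predictor need not lie in the class. Then*

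$$B\ge\frac{(m/2)^{2/(R+3)}}{16(R+3)^2}.$$

Every finite approximation factor forces zero loss when $\mathcal L_*=0$. Thus, for fixed $r$, coresets described by $m^{1/r+o(1)}$ bits require at least $2r-3$ rounds, however much training is done on them.

## 6 Concluding Remarks

Refreshing can replace the uniform accuracy assumed in the analysis of FedCore. It suffices that each sample be unaccounted for in only a few rounds, provided the models are merged by a trimmed rule. Our guarantees concern training loss, rounds and coreset size. They do not bound total running time, and for networks with more parameters than samples the size bounds give no saving. Proposition 5.4 concerns $r$ only, and we claim no optimality in $d$, $D$ or $\epsilon$.

## References

1. H. Guo, H. Gu, X. Wang, B. Chen, E. K. Lee, T. Eilam, D. Chen, K. Nahrstedt. FedCore: Straggler-free federated learning with distributed coresets. arXiv:2402.00219, 2024.
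2. B. Mirzasoleiman, J. Bilmes, J. Leskovec. Coresets for data-efficient training of machine learning models. ICML, 2020.
3. K. Killamsetty et al. GRAD-MATCH: Gradient matching based data subset selection for efficient deep model training. ICML, 2021.
4. J. Huang, R. Huang, W. Liu, N. Freris, H. Ding. A novel sequential coreset method for gradient descent algorithms. ICML, 2021.
5. A. Munteanu, C. Schwiegelshohn, C. Sohler, D. Woodruff. On coresets for logistic regression. NeurIPS, 2018.
6. T. Mai, C. Musco, A. Rao. Coresets for classification: simplified and strengthened. NeurIPS, 2021.
7. D. Woodruff, T. Yasuda. Online Lewis weight sampling. SODA, 2023.
8. M. Alishahi, A. Munteanu, S. Omlor, J. Phillips. Optimal dimension-free sampling for regularized classification. arXiv:2605.23726, 2026.
9. M. Langberg, L. Schulman. Universal ε-approximators for integrals. SODA, 2010.
10. K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. J. ACM, 1995.
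11. S. Assadi, N. Karpov, Q. Zhang. Distributed and streaming linear programming in low dimensions. PODS, 2019.
12. M.-F. Balcan, A. Blum, S. Fine, Y. Mansour. Distributed learning, communication complexity and privacy. COLT, 2012.
13. H. Daumé III, J. Phillips, A. Saha, S. Venkatasubramanian. Efficient protocols for distributed classification and optimization. ALT, 2012.
14. D. Kane, R. Livni, S. Moran, A. Yehudayoff. On communication complexity of classification problems. COLT, 2019.
15. S.-T. Chen, M.-F. Balcan, D. H. Chau. Communication efficient distributed agnostic boosting. AISTATS, 2016.
16. S. Hanneke, A. Kontorovich, M. Sadigurschi. Sample compression for real-valued learners. ALT, 2019.
17. M. Kamp, M. Boley, O. Missura, T. Gärtner. Effective parallelisation for machine learning. NeurIPS, 2017.
18. A. Guzmán-Rivera, D. Batra, P. Kohli. Multiple choice learning: Learning to produce multiple structured outputs. NeurIPS, 2012.
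19. M. Naszódi. Proof of a conjecture of Bárány, Katchalski and Pach. Discrete Comput. Geom., 2016.
20. B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific J. Math., 1960.
21. P. Sen, S. Venkatesh. Lower bounds for predecessor searching in the cell probe model. J. Comput. Syst. Sci., 2008.

## A Convergence Analysis Proof

### A.1 Notations and Standard Results

A *query* $q$ is any object that assigns a number $\mathcal L_j(q)\ge0$ to each sample. Models are queries. The variants of ReCore replace Step 2 by a rule that returns another query $q_t$, and use $\mathcal L_j(q_t)$ in Step 3. When counting queries, we identify those with equal loss vectors.

We use the following known results.

- **Chernoff.** Let $X$ be a sum of independent variables in $[0,\theta]$, with mean $\mu$, and let $\alpha\in(0,1]$. Then $\Pr[X\le(1-\alpha)\mu]\le e^{-\alpha^2\mu/(2\theta)}$. For every $\mu'\ge\mu$, also $\Pr[|X-\mu|\ge\alpha\mu']\le2e^{-\alpha^2\mu'/(3\theta)}$.
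- **Helly.** If finitely many convex sets in $\mathbb R^p$ have empty intersection, then so does a subfamily of at most $p+1$ sets.
- **Volume Helly [19].** If every subfamily of at most $2d$ sets in a finite family of convex bodies in $\mathbb R^d$ has intersection of volume at least $a$, then the whole intersection has volume at least $d^{-c_0d}a$. Here $c_0$ is an absolute constant.
- **John.** Every convex body $P\subset\mathbb R^d$ contains an ellipsoid of volume at least $d^{-d}\operatorname{vol}P$.
- **Grünbaum [20].** A halfspace whose boundary passes through the centroid of a convex body contains at most a $1-1/e$ fraction of its volume.

### A.2 Proofs of Main Results

The proofs rest on five lemmas, proved in Section A.3.

**Lemma A.1 (marking).** *Each sample is marked at most $r$ times. Suppose that all queries belong to a set of at most $e^{D'}$ queries fixed before the run. Let $0<\eta\le1/2$ and $k=2\eta^{-2}(D'+\ln(3nT/\delta))$. With probability at least $1-\delta$, for all $t$ and $i$,*

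$$|S_t\cap V^i|\le2Tk(m^i)^{1/r},\qquad(1-\eta)\sum_{j\notin M_t}\mathcal L_j(q_t)\le\widehat{\mathcal L}_t(q_t).$$

**Lemma A.2 (aggregation).** *If $T>\nu r$, the aggregate is well defined and*

$$\mathcal L(w_{\rm out})\le\frac1{T-\nu r}\sum_{j\in V}\operatorname{tr}_t\mathcal L_j(w_t).$$

**Lemma A.3 (few solutions).** *Let $C\subset\mathbb R^p$ be compact and convex, and let $\psi$ be continuous and convex on $C$. Let $\mathcal F$ be a finite family of closed convex subsets of $C$. For $\mathcal G\subseteq\mathcal F$ with nonempty intersection, let $x(\mathcal G)$ be the minimum-norm minimizer of $\psi$ on $C\cap\bigcap\mathcal G$. Then $x(\mathcal G)$ takes at most $(|\mathcal F|+1)^{2p+2}$ values.*

**Lemma A.4 (sensitivity sampling, cf. [9]).** *Let $e_j\ge0$ have sum $E>0$. Sample each $j$ independently with probability $\rho_j=\min\{1,se_j/E\}$. Fix numbers $0\le f_j\le e_j$ with sum $F$, and let $\widehat F$ be the sum of $f_j/\rho_j$ over the sample. For $\alpha\in(0,1]$ and $\mu_0>0$,*

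$$\Pr\big[|\widehat F-F|>\alpha\max\{F,\mu_0\}\big]\le2e^{-\alpha^2s\mu_0/(3E)}.$$

*The sample has more than $2s$ elements with probability at most $2e^{-s/3}$.*

**Lemma A.5 (guarding).** *In the Softmax or Scalar setting, let $C^1,\dots,C^T$ be finite lists of predictors, each containing $g$. Let $\gamma\in(0,1)$ and $\sigma_j=\min_t\sum_{h\in C^t}\mathcal L_j(h)$. There is a map $\Pi$ on predictors, computed pointwise without labels, such that for all $w$ and $j$,*

$$\mathcal L_j(\Pi w)\le\big(4+4\ln(1/\gamma)\big)\sigma_j,\tag{2}$$

$$\mathcal L_j(\Pi w)\le\mathcal L_j(w)+\gamma\mathcal L_j(g)+\sum_t\Big(\min_{h\in C^t}\mathcal L_j(h)-\mathcal L_j(w)\Big)_+.\tag{3}$$

**Proof of Theorem 5.1.** First consider the rounding step in the Convex setting. At $w_t^\circ$, the rounding objective is at most $v/N$. Hence, for $j\in S_t$,

$$\mathcal L_j(w_t)\le u_jv/N\le\mathcal L_j(w_t^\circ)+v/N.$$

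Since $\sum_{j\in S_t}1/\pi_j\le m^2$, this gives

$$\widehat{\mathcal L}_t(w_t)\le(1+\epsilon/8)\,\widehat{\mathcal L}_t(w_t^\circ).\tag{4}$$

Apply Lemma A.3 with $C=\mathcal W\times[0,\max_{j,w}\mathcal L_j(w)]$ and $\psi(w,\lambda)=\lambda$. Take the sets $\{(w,\lambda)\in C:\mathcal L_j(w)\le\lambda u\}$ for $j\in V$ and $u\in\{1,\dots,N\}$. The lemma shows that $w_t$ lies in a fixed set of at most $e^D$ points. In the other settings, this count holds by assumption and (4) is trivial.

Let $\mathcal E$ be the event of Lemma A.1 with $\eta=\epsilon/8$. Each sample is marked at most $r$ times, so

$$\operatorname{tr}_t\mathcal L_j(w_t)\le\sum_{t:\,j\notin M_t}\mathcal L_j(w_t).$$

On $\mathcal E$, Lemma A.2 and (4) therefore give

$$\mathcal L(w_{\rm out})\le\frac{1}{T-\nu r}\sum_t\sum_{j\notin M_t}\mathcal L_j(w_t)\le\frac{1+\epsilon/8}{(1-\epsilon/4)(1-\epsilon/8)}\cdot\frac1T\sum_t\widehat{\mathcal L}_t(w_t^\circ).$$

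The prefactor is at most $(1-\epsilon/2)^{-1}\le1+\epsilon$, which proves (1). Under exact minimization, $\widehat{\mathcal L}_t(w_t^\circ)\le\widehat{\mathcal L}_t(w_*)$, and the right side has mean $\mathcal L_*$. Thus $\mathbb E[\mathcal L(w_{\rm out})\mathbf 1_{\mathcal E}]\le(1+\epsilon)\mathcal L_*$. ∎

**Proof of Theorem 5.2.** The variant has three stages.

*Stage 1: finding the scale.* Apply Theorem 5.1 with accuracy 1, $\delta=1/20$ and exact minimization. Compute the loss $v$ of its output with one scan. By (1) and Markov's inequality,

$$\mathcal L_*\le v\le40\mathcal L_*$$

with probability at least $9/10$. Condition on a successful outcome of this stage. If $v=0$, stop. Otherwise $\mathcal L_*>0$, and by continuity the set

$$\Omega=\{w\in\mathcal W:\mathcal L(w)\le(1+\epsilon)\mathcal L_*\}$$

has positive volume.

*Stage 2: finding the shape.* Reset the counters. Put $T=2dr+1$ and $\beta=80T$. In round $t$, define

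$$P_t=\{w\in\mathcal W:\widehat{\mathcal L}_t(w)\le\beta v\},$$

and abort if $P_t$ has zero volume.

Each $w\in\Omega$ has $\mathcal L(w)\le2v$, so it lies outside some $P_t$ with probability at most $2T/\beta=1/40$. By Fubini's theorem and Markov's inequality, with probability at least $19/20$ at most half of $\Omega$ is excluded. In that case there is no abort, and

$$P:=\bigcap_tP_t\quad\text{satisfies}\quad\operatorname{vol}(P\cap\Omega)\ge\tfrac12\operatorname{vol}\Omega.\tag{5}$$

We now define the query of round $t$. For $o\in\mathbb R^d$ and a symmetric matrix $H\succeq0$, consider the simplex with vertices $o,o+He_1,\dots,o+He_d$. Its volume is $\det H/d!$.

First find a largest simplex of this form inside $P_t$. This is a convex program, since $(\det H)^{1/d}$ is concave. By John's theorem, $P_t$ contains an ellipsoid $o+HB_2^d$ with $H\succeq0$ and volume at least $d^{-d}\operatorname{vol}P_t$. Since $\operatorname{vol}B_2^d\le2^d$, the simplex found has volume at least $(2d)^{-2d}\operatorname{vol}P_t$.

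For $j\in S_t$, take the maximum of $\mathcal L_j$ over its vertices, and round it up to a positive multiple $\ell_j$ of $\beta v/m^2$. Then $\ell_j\le\beta v$ and

$$\sum_{j\in S_t}\ell_j/\pi_j\le(d+1)\beta v+\beta v.$$

Next maximize $(\det H)^{1/d}$ again, now requiring every vertex to lie in $\mathcal W$ and satisfy $\mathcal L_j\le\ell_j$ for all $j\in S_t$. Break ties by the minimum norm of $(o,H)$, and call the resulting simplex $q_t$. For every $j\in V$, let $\mathcal L_j(q_t)$ be the maximum of $\mathcal L_j$ over its vertices. The first simplex is feasible for the second program, so

$$\operatorname{vol}q_t\ge(2d)^{-2d}\operatorname{vol}P_t,\qquad\widehat{\mathcal L}_t(q_t)\le(d+2)\beta v.\tag{6}$$

The constraints come from a fixed family of $m^3$ convex sets in dimension $d(d+3)/2$. By Lemma A.3, there are $e^{O(d^2\log m)}$ possible queries. Apply Lemma A.1 with $\eta=1/2$ and $\delta=1/20$. On its event, the coresets have the claimed size, which also covers Stage 1. Moreover,

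$$\sum_t\sum_{j\notin M_t}\mathcal L_j(q_t)\le\Gamma v,\qquad\Gamma:=2(d+2)\beta T.\tag{7}$$

For each set $A$ of $r$ rounds, let $Y_A=\operatorname{conv}\bigcup_{t\notin A}q_t$, and put $Y=\bigcap_AY_A$. Any $2d$ of the sets $Y_A$ contain a common simplex $q_t$, because $T>2dr$. The volume Helly theorem and (6) give

$$\operatorname{vol}Y\ge d^{-c_0d}(2d)^{-2d}\operatorname{vol}P.\tag{8}$$

Let $w\in Y$. For each $j$, choose $A$ to contain the rounds in which $j$ was marked. Since $w\in Y_A$, convexity gives $\mathcal L_j(w)\le\sum_{t:\,j\notin M_t}\mathcal L_j(q_t)$. By (7), $\mathcal L(w)\le40\Gamma\mathcal L_*$.

It follows that $(1-\alpha)w_*+\alpha Y\subseteq\Omega$ for $\alpha=\epsilon/(40\Gamma)$. Together with (5) and (8), this yields

$$\ln\frac{\operatorname{vol}P}{\operatorname{vol}(P\cap\Omega)}=O\big(d\log(2dr/\epsilon)\big).\tag{9}$$

*Stage 3: cutting planes.* Run the center-of-gravity method from $P$. At the current centroid $z$, one scan computes $\mathcal L(z)$ and a subgradient $\zeta$. A subgradient exists because $z$ is interior to $\mathcal W$. If $\zeta=0$, then $z$ is optimal. Otherwise keep the halfspace $\langle\zeta,w-z\rangle\le0$.

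By Grünbaum's theorem and (9), some $w\in\Omega$ is removed within $O(d\log(2dr/\epsilon))$ steps. At that step, $\mathcal L(z)\le\mathcal L(w)\le(1+\epsilon)\mathcal L_*$. Return the best centroid.

The total failure probability is at most $4/20$. The total number of rounds is $O(dr+d\log(2dr/\epsilon))=O(d(r+\log(d/\epsilon)))$. ∎

**Proof of Theorem 5.3.** We build a guarded class $\{\Pi w:w\in\mathcal W\}$ that contains a nearly optimal predictor and has a small, uniformly accurate coreset.

*Stage 1: a reference predictor.* Apply Theorem 5.1 with accuracy 1, $\delta=1/50$ and exact minimization. In $O(r)$ rounds this gives an ensemble $g$ with $\mathcal L(g)\le100\mathcal L_*$, except with probability $2/50$. Condition on a successful outcome. Compute all $\mathcal L_j(g)$, and stop if $\mathcal L(g)=0$. From now on, $\mathcal L_*>0$.

*Stage 2: committees.* Put $T=r+1$ and $K=\lceil C_1T/\epsilon\rceil$, where $C_1$ is a large absolute constant. Draw one auxiliary coreset $S'$ as in Lemma A.4, with $e_j=\mathcal L_j(g)$ and $s$ a large constant times $K^2D$. For a list $C$ containing $g$, define

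$$\widehat\Phi(C)=\sum_{j\in S'}\frac{\min_{h\in C}\mathcal L_j(h)}{\rho_j},\qquad J(C)=\sum_{j\in V}\Big(\min_{h\in C}\mathcal L_j(h)-\mathcal L_j(w_*)\Big)_+.$$

The sampled estimate of $J(C)$ is $\widehat J(C)=\widehat\Phi(C)-\widehat\Phi(C\cup\{w_*\})$. It cannot increase when $C$ grows.

Each summand of $J(C)$ is at most $e_j$. Apply Lemma A.4 with $\alpha=1/2$ and $\mu_0=\mathcal L(g)/K$, and take a union bound over the at most $e^{KD}$ lists consisting of $g$ and $K$ models. Except with probability $1/50$, we have $|S'|\le2s$, and all these lists satisfy

$$J(C)\le2\widehat J(C)+\mathcal L(g)/K.\tag{10}$$

Reset the counters and run $T$ rounds. In round $t$, start with $C^t_0=\{g\}$. For $l=1,\dots,K$, obtain $C^t_l$ by appending

$$h_l\in\arg\min_{w\in\mathcal W}\Big[\widehat\Phi(C^t_{l-1}\cup\{w\})+\widehat{\mathcal L}_t(w)/K\Big].$$

Write $C^t=C^t_K$. The query $q_t$ has losses $\mathcal L_j(q_t)=\sum_l\mathcal L_j(h_l)$. Comparing $h_l$ with $w_*$ gives

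$$\widehat\Phi(C^t_l)+\widehat{\mathcal L}_t(h_l)/K\le\widehat\Phi(C^t_{l-1})-\widehat J(C^t_{l-1})+\widehat{\mathcal L}_t(w_*)/K.$$

Sum over $l$, using $\widehat\Phi\ge0$ and the monotonicity of $\widehat J$:

$$K\widehat J(C^t)+\widehat{\mathcal L}_t(q_t)/K\le\widehat\Phi(\{g\})+\widehat{\mathcal L}_t(w_*).\tag{11}$$

The right side has mean at most $101\mathcal L_*$. Except with probability $1/50$, its sum over $t$ is therefore $O(T\mathcal L_*)$. Then (10) and (11) imply

$$\sum_tJ(C^t)=O(T\mathcal L_*/K),\qquad\sum_t\widehat{\mathcal L}_t(q_t)=O(KT\mathcal L_*),\tag{12}$$

with constants independent of $C_1$.

Apply Lemma A.1 with $D'=KD$, $\eta=1/2$ and $\delta=1/50$. Every sample is unmarked in at least one of the $r+1$ rounds. With $\sigma_j$ as in Lemma A.5, we obtain

$$\sum_j\sigma_j\le\mathcal L(g)+\sum_t\sum_{j\notin M_t}\mathcal L_j(q_t)=O(KT\mathcal L_*).\tag{13}$$

*Stage 3: training the guarded class.* Take $\Pi$ from Lemma A.5 with $\gamma=\epsilon/800$. By (3) and (12), a sufficiently large $C_1$ ensures

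$$\mathcal L(\Pi w_*)\le(1+\epsilon/4)\mathcal L_*.$$

The numbers $e_j=(4+4\ln(1/\gamma))\sigma_j$ bound the losses of every guarded model, by (2). By (13), their sum is $E=O(KT\log(2/\epsilon)\mathcal L_*)$. If $E=0$, every guarded model has zero loss and we return any of them.

Otherwise draw a final coreset as in Lemma A.4, with $s$ a large constant times $DKT\epsilon^{-2}\log(2/\epsilon)$. Apply that lemma with $\alpha=\epsilon/8$ and $\mu_0=\mathcal L_*$, and take a union bound over the at most $e^D$ guarded loss vectors. Except with probability $1/50$, its error and size bounds all hold.

Return $h=\Pi\hat w$, where $\hat w$ minimizes the estimated loss of $\Pi w$. If $\mathcal L(h)>\mathcal L_*$, then

$$(1-\epsilon/8)\mathcal L(h)\le(1+\epsilon/8)(1+\epsilon/4)\mathcal L_*.$$

In either case $\mathcal L(h)\le(1+\epsilon)\mathcal L_*$.

The failure probability is at most $6/50$, and there are $O(r)$ rounds. The coresets have sizes $O(TKD(m^i)^{1/r})$, $O(K^2D)$ and $O(DKT\epsilon^{-2}\log(2/\epsilon))$, all within the stated bound. ∎

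**Proof of Proposition 5.4.** Let $\Delta\in\{R+2,R+3\}$ be even, and take the complete $Q$-ary tree of depth $\Delta$, where $Q\ge2$. Each internal node holds a pointer to a child, and each leaf holds a bit. All are independent and uniform. Number the clients 0 and 1, and let client $l\bmod2$ own the nodes at depth $l$. Let $z_*$ be the leaf reached by following the pointers.

*The learning problem.* The inputs are the leaves and a dummy point $\bot$. Each leaf $z$ defines a model $w_z$ with $w_z(z)=0$ and $w_z(\bot)=1$. At any other leaf $x$, the value $w_z(x)$ is the parity of the depth of the last common ancestor of $x$ and $z$.

Client 1 holds all leaves consistent with its pointers, with label 0. Client 0 holds all leaves consistent with its pointers, with label 1, but replaces a leaf by $\bot$ when its bit is 0. Thus $m=2Q^{\Delta/2}$, and there are $Q^\Delta\le m^2$ models.

A leaf other than $z_*$ that is consistent with one client's pointers leaves the true path at a node of the other client. So if the bit at $z_*$ is 0, then $w_{z_*}$ has zero loss. If that bit is 1, then $z_*$ occurs with both labels and no predictor has zero loss.

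After the protocol, let both clients announce whether their loss is zero. This determines the bit with error at most $1/4$. Make the server's coins public. The $R+1$ simultaneous rounds can then be simulated by $\Delta$ alternating messages of at most $2B$ bits, starting with client 1: message $s$ carries its sender's messages for rounds $s-1$ and $s$.

*Removing one message.* Fix all coins by averaging. The first speaker does not own the root. Its input consists of independent parts $X_1,\dots,X_Q$, one for each subtree. Its message $M$ satisfies $\sum_cI(M;X_c)\le2B\ln2$. By Pinsker's inequality, the total variation distance between the law of $X_c$ given $M$ and its original law is at most $\sqrt{B/Q}$, on average over $M$ and a uniform $c$.

To solve an instance of depth one less, sample $c$ and $M$ publicly. Set the root pointer to $c$ and place the instance in subtree $c$. The first speaker samples its other parts conditionally on $M$ and $X_c$, or arbitrarily if that pair is impossible. The other client samples its remaining parts uniformly. They continue from the second message.

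The error increases by at most $\sqrt{B/Q}$, and the new first speaker again does not own the root. After $\Delta$ such steps, an empty transcript must predict a uniform bit. Hence $1/4+\Delta\sqrt{B/Q}\ge1/2$, which gives $B\ge Q/(16\Delta^2)$ and the claim. ∎

### A.3 Proofs of Lemmas

**Proof of Lemma A.1.** A sample with $a_j=r$ is never marked again, which proves the first statement.

The total probability at client $i$ starts at 1 and grows by at most $k(m^i)^{1/r}$ per round. It therefore stays at most $Tk(m^i)^{1/r}$. By Chernoff's bound, the size bound fails for a given client and round with probability at most $2e^{-k/3}\le2\delta/(3nT)$.

Now condition on the past, and fix a client and a possible query $q$. The threshold $\theta$ and marked set $M$ that $q$ would produce do not depend on the current coreset. Samples outside $O$ have $\pi_j=1$ and are counted exactly. It remains to bound the loss on $O\setminus M$.

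If $\theta=0$, that loss is zero. If $\theta>0$, minimality of $\theta$ shows that $\{j\in O:\mathcal L_j(q)\ge\theta\pi_j\}$ has $\pi$-mass greater than $k$. Put

$$X=\sum_{j\in S_t\cap O}\min\{\mathcal L_j(q)/\pi_j,\theta\},\qquad\mu=\mathbb EX=\sum_{j\in O}\min\{\mathcal L_j(q),\theta\pi_j\}.$$

Then $\mu\ge k\theta$ and $\mu\ge\sum_{j\in O\setminus M}\mathcal L_j(q)$. Except with probability $e^{-\eta^2k/2}$, Chernoff's bound gives

$$\sum_{j\in S_t\cap O}\mathcal L_j(q)/\pi_j\ \ge\ X\ \ge\ (1-\eta)\sum_{j\in O\setminus M}\mathcal L_j(q).$$

A union bound over queries costs $\delta/(3nT)$ per client and round. Adding all failure probabilities and summing the inequalities over clients proves the lemma. ∎

**Proof of Lemma A.2.** *Convex.* Any $d+1$ sets $A$ together omit at least $T-(d+1)r$ indices. The uniform average of the corresponding models lies in each of these sets $Z_A$. By Helly's theorem, $\bigcap_AZ_A\ne\emptyset$. For sample $j$, let $A$ index its $r$ largest losses. Convexity and nonnegativity give

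$$\mathcal L_j(w_{\rm out})\le\frac{\operatorname{tr}_t\mathcal L_j(w_t)}{T-(d+1)r}.$$

*Scalar.* Sort the predictions at $x_j$. On every consecutive block, $\phi_j$ is largest at an endpoint. Remove such an endpoint $r$ times. The remaining block has the $T-r$ smallest losses and contains the ranks $r+1,\dots,T-r$. Therefore

$$\sum_{s=r+1}^{T-r}\mathcal L_j(h^{(s)})\le\operatorname{tr}_t\mathcal L_j(w_t).$$

Sum over $j$ and choose the best $s$.

*Softmax.* It suffices to prove $\sum_yG(y)\le1$, since normalization then only lowers the loss. Fix $x$, and write $z_t(y)=w_t(x)_y$. Let $I_y$ index the $T-r$ largest values of $z_t(y)$, and set

$$u(y)=\prod_{t\in I_y}z_t(y)^{1/(T-2r)},\qquad\xi=\frac r{T-3r}.$$

Then $G=u^{1+\xi}$. Let $y_*$ maximize $u$, and put $u_*=u(y_*)$ and $I=I_{y_*}$. All factors are at most 1, so the AM–GM inequality gives

$$u_*\le\frac1{T-r}\sum_{t\in I}z_t(y_*).$$

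For $y\ne y_*$, keep only $T-2r$ factors indexed by $I_y\cap I$. The AM–GM inequality gives $u(y)\le\frac1{T-2r}\sum_{t\in I}z_t(y)$. Consequently,

$$\sum_{y\ne y_*}u(y)\le\frac{T-r}{T-2r}(1-u_*)\le(1+\xi)(1-u_*).$$

We conclude that

$$\sum_yG(y)\le u_*^\xi\big(1+\xi(1-u_*)\big)\le e^{-\xi(1-u_*)}e^{\xi(1-u_*)}=1.\qquad∎$$

**Proof of Lemma A.3.** Let $\mathcal G$ be nonempty, and put $x=x(\mathcal G)$ and $\lambda=\psi(x)$. The convex sets $F\cap\{\psi<\lambda\}$, for $F\in\mathcal G$, have empty intersection. So do the sets $F\cap\{\psi\le\lambda\}\cap\{y:\|y\|<\|x\|\}$.

Helly's theorem selects at most $p+1$ members of $\mathcal G$ for each of these two facts. Let $\mathcal G'$ be their union. On $\bigcap\mathcal G'$, the minimum of $\psi$ is still $\lambda$, it is attained at $x$, and no minimizer has smaller norm. The minimum-norm minimizer is unique, so $x(\mathcal G')=x$. There are at most $(|\mathcal F|+1)^{2p+2}$ subfamilies of size at most $2p+2$, including the empty one. ∎

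**Proof of Lemma A.4.** Terms with $\rho_j\in\{0,1\}$ contribute no error. The remaining terms are independent, lie in $[0,E/s]$, and have total mean at most $F$. Apply Chernoff's bound with $\mu'=\max\{F,\mu_0\}$. The sample size has mean at most $s$, so the same bound gives the last statement. ∎

**Proof of Lemma A.5.** Fix an input $x$ and suppress it from the notation.

*Scalar.* Let

$$I=\bigcap_t\Big[\min_{h\in C^t}h,\ \max_{h\in C^t}h\Big].$$

This interval contains $g$. Let $\Pi w$ be its nearest point to $w$. For each $t$, this point lies between two members of $C^t$. Unimodality gives $\mathcal L_j(\Pi w)\le\sigma_j$, and hence (2).

If $w\in I$, then (3) is immediate. Otherwise, for some $t$, the point $\Pi w$ is the endpoint of the $t$-th interval on the side of $w$. It lies between $w$ and every member of $C^t$. Thus $\mathcal L_j(\Pi w)\le\max\{\mathcal L_j(w),\min_{h\in C^t}\mathcal L_j(h)\}$, which implies (3).

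*Softmax.* Define

$$\chi_y=\min_t\max_{h\in C^t}h_y,\qquad u_y=(1-\gamma)\min\{w_y,\chi_y\},\qquad(\Pi w)_y=u_y+\Big(1-\sum_{y'}u_{y'}\Big)g_y.$$

This is a probability vector, and

$$(\Pi w)_y\ge(1-\gamma)\min\{w_y,\chi_y\}+\gamma g_y.\tag{14}$$

Take $x=x_j$ and $y=y_j$. Then $-\ln\chi_y=\max_t\min_{h\in C^t}\mathcal L_j(h)$. Inequality (14) and convexity of $-\ln$ give (3).

For (2), choose $t$ attaining $\sigma_j$. Using $1-p\le-\ln p$ and $g\in C^t$, we get

$$1-(\Pi w)_y\le\sum_{y'\ne y}(\chi_{y'}+g_{y'})\le\sum_{h\in C^t}(1-h_y)+(1-g_y)\le2\sigma_j.$$

If $\sigma_j\le1/4$, then $\mathcal L_j(\Pi w)\le-\ln(1-2\sigma_j)\le4\sigma_j$. Otherwise, (14) gives

$$\mathcal L_j(\Pi w)\le\mathcal L_j(g)+\ln(1/\gamma)\le\big(1+4\ln(1/\gamma)\big)\sigma_j.\qquad∎$$
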